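# Estimating Heterogeneous Covariate Effects without an Auxiliary Variable: The Minimax Rate for Many Genes with Diverse Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a varying-coefficient model, the effects of $q$ genes change smoothly along an auxiliary variable that orders $N$ subjects. We study the case in which this variable, and hence the order, is missing for some or all subjects. We assume Gaussian covariates independent of the auxiliary variable, a bounded total signal, second-order smoothness, and a diversity condition: linear combinations of the effect curves approximate every smooth function. Suppose that $q$ is large, $q\le N\le q^3$, and the auxiliary variable is recorded for $N_0\ge0$ subjects. We prove that the minimax integrated squared error for the curves, up to reversal of the order, is of order $\{q/(N_0+\sqrt{qN})\}^{3/4}$, and we attain it in polynomial time. In this range, losing the auxiliary variable entirely changes the rate from $(q/N)^{3/4}$ to its square root. The conditions on the curves hold with high probability for many independent, scaled integrated Brownian motions. For a fixed number of such curves and no auxiliary variable, no polynomial rate is possible.

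**Keywords:** heterogeneity; varying coefficients; latent ordering; minimax rate; method of moments

## 1. Introduction

The effect of a gene on a disease outcome can differ from patient to patient. Luo, Zhang and Sun [1] give every subject a regression vector and assume that these vectors change smoothly once the subjects are sorted by an auxiliary variable, such as age. Other high-dimensional varying-coefficient methods [2,3] also need this variable. Luo et al. regard it as necessary for identifiability, and they close by asking for a framework that works when it is partly or wholly absent. The question matters because the trait that modifies genetic effects need not have been measured.

Without the auxiliary variable, the model is a continuous mixture of linear regressions whose mixing law lies on an unknown curve. Random coefficient methods [4,5] estimate a distribution or density in fixed dimension. Algorithms for mixtures of regressions [6–8] treat finitely many components, and high dimension is known to help with finite Gaussian mixtures [9]. Nonlinear factor methods [10] use many responses per subject, whereas we have one.

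The closest work concerns manifolds observed in additive Gaussian noise. Genovese et al. [11] prove a logarithmic minimax lower bound. The guarantee of Fefferman et al. [12] needs a sample size exponential in the inverse accuracy. Lo and Khoo [13] use third moments for generic constant-speed piecewise linear curves with no more segments than dimensions, and prove that recovery is locally well posed.

In this study, we show that three moments determine smooth effect curves globally and stably, up to an explicit approximation error, provided that the curves are diverse. For Gaussian covariates and $q\le N\le q^3$, we then find the minimax rate under any amount of missingness. In this range, $N$ unordered subjects are worth a constant multiple of $\sqrt{qN}$ subjects with a recorded auxiliary variable. The covariance matrix, the error distribution and the shapes of the curves are all unknown. To our knowledge, no minimax rate was previously available for this problem.

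Section 2 gives the estimator and the theorems. Section 3 treats Gaussian process effects, and Section 4 discusses limitations. The proofs are in Appendices A–D.

## 2. Materials and Methods

Consider independent, identically distributed subjects with
$$y_n=X_n^\top\beta(U_n)+\varepsilon_n,\qquad n=1,\dots,N. \tag{1}$$
Here $X_n\in\mathbb R^q$, and $U_n$ is uniform on $[0,1]$. It represents the population quantile of the auxiliary variable. Unless stated otherwise, only $(X_n,y_n)$ is observed.

Write $|\cdot|$ for the Euclidean norm and $\|f\|^2=\int_0^1|f|^2$. The data cannot distinguish $U$ from $1-U$, so we use the loss
$$d^2(\hat\beta,\beta)=\min\{\|\hat\beta-\beta\|^2,\ \|\hat\beta-\beta(1-\cdot)\|^2\}.$$
Let $H$ be the second-order Sobolev space on $[0,1]$, with
$$\|f\|_H^2=|f(0)|^2+|f'(0)|^2+\|f''\|^2.$$
The last term is the continuous form of the smoothness penalty in [1]. Note that $\|f\|_\infty\le2\|f\|_H$.

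**Remark 1.** *The target is the curve $\beta$, which gives the effect of every gene at every quantile of the hidden trait. We do not claim to recover the individual $U_n$. Smoothness alone does not identify $\beta$. For $q=1$, the curves $\cos\pi t$ and $\cos2\pi t$ give the same data distribution.*

**Rationale.** Let $\Sigma=\mathbb E XX^\top$, $\gamma=\Sigma\beta$ and $M_k=\int_0^1\gamma^{\otimes k}$. Regard a vector $v$ as a name for the unknown function $v^\top\gamma$. Then $M_1,M_2,M_3$ give the integrals of products of up to three named functions. This is enough to solve $(z-\mathrm i)r=1$ approximately, and so to apply the map
$$\phi(z)=2\operatorname{Re}\frac1{z-\mathrm i}=\frac{2z}{1+z^2},\qquad \phi(\tanh s)=\tanh 2s.$$
Starting from a monotone function, we obtain increasingly sharp step functions of the hidden variable. These take the place of the missing order. Each iteration roughly doubles the error, while the approximation error that must be tolerated anyway grows by $2^{3/2}$. Hence the iteration costs only a constant factor.

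Moment estimators of this kind are standard for finite mixtures [6,7]. The map $\phi$ is the inverse form of Newton's iteration for the matrix sign function [14].

### 2.1. Computation

The tuning parameter is a resolution $L=2^K$. The constant $\kappa$ comes from the conditions in Section 2.2, and $c_1,A$ depend only on $\kappa$. Bars denote sample averages.

**Step 1 (moments).** Split the sample in half. On the first half, put $w=\min\{y^2,\sqrt{N/(q+L)}\}$ and
$$\tilde M=\tfrac12\big(\overline{wXX^\top}-\overline w\;\overline{XX^\top}\big).$$
Let $V$ and $V_0$ be spanned by the eigenvectors of $\tilde M$ with eigenvalues above $2L^{-4}$ and $c_1^2$, respectively. On the second half, with $Z=v^\top X$, define symmetric multilinear forms on $V$ by
$$\hat M_1(v)=\overline{yZ},\quad \hat M_2(v,v)=\tfrac12\big(\overline{y^2Z^2}-\overline{y^2}\;\overline{Z^2}\big),\quad \hat M_3(v,v,v)=\tfrac16\big(\overline{y^3Z^3}-3\,\overline{y^3Z}\;\overline{Z^2}\big).$$
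Return zero if $\dim V_0>A$ or $\hat M_2$ is not positive definite.

**Step 2 (sharpening).** Let $\mathcal A$ be a $c_1$-net, of size bounded in terms of $\kappa$, of the ball of radius $1/(16\kappa^2)$ in $V_0$. Define $\mathbf 1_V\in V$ by $\hat M_2(\mathbf 1_V,\cdot)=\hat M_1$. For $a\in\mathcal A$ and $x$ in the grid $L^{-2}\mathbb Z\cap[-\frac12,\frac12]$, start from $u_{0,x}=a-x\mathbf 1_V$. For $k<K$, solve the following linear system for $r\in V+\mathrm iV$ and update:
$$\hat M_3(u_{k,x},r,\cdot)-\mathrm i\hat M_2(r,\cdot)=\hat M_1(\cdot),\qquad u_{k+1,x}=2\operatorname{Re}r. \tag{2}$$
For other $x\in[-\frac12,\frac12]$, use the nearest grid point.

**Step 3 (fitting).** Let $\xi$ have distribution function $(1+\tanh)/2$. Put $\xi_k=\tanh(2^{-k}\xi)$ and $Q_kf(x)=\mathbb Ef(x-\xi_k)$. With $k_0=\lfloor K/3\rfloor$, let $D_{k_0}=Q_{k_0+1}$, and let $D_k=Q_{k+1}-Q_{k-1}$ for $k>k_0$. Define
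$$J_af=\frac12\sum_{k=k_0}^K\int_{-1/2}^{1/2}(D_kf')(x)\,u_{k,x}\,dx\in V.$$
Call $F\in C^1(\mathbb R;V)$ *feasible* if it is cubic on each of $L$ equal cells of $[-\frac14,\frac14]$, vanishes elsewhere, and satisfies $\int F''F''^\top\preceq A^2I$. This implies $|F|,|F'|\le A$. For an orthonormal basis $(v_j)$ of $V$, let $(\hat a,\hat F)$ minimize
$$\sum_j\hat M_2\big(v_j-J_a(v_j^\top F),\ v_j-J_a(v_j^\top F)\big) \tag{3}$$
over $a\in\mathcal A$ and feasible $F$, to within $L^{-3}$.

**Step 4 (calibration).** Put $k_1=\lfloor5K/6\rfloor$ and $m=\lceil L^{3/4}\rceil$. Using $a=\hat a$, let $\hat G(x)=\{1-\hat M_1(u_{k_1,x})\}/2$. For $1\le j<m$, choose a grid point $\hat x_j$ minimizing $|\hat G(x)-j/m|$. Let $\hat\tau$ interpolate the points $(j/m,\hat x_j)$ linearly, with linear extrapolation on the two end cells. Return
$$\hat\gamma=\hat F\circ\hat\tau,\qquad\hat\beta=\hat\Sigma^{-1}\hat\gamma,$$
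where $\hat\Sigma$ is $\overline{XX^\top}$ with its eigenvalues raised to at least $1/\kappa$.

For each $a$, (3) is a semidefinite program, and the weights in $J_a$ do not depend on the data. For fixed $\kappa$, the running time is polynomial in $N$, $q$ and $L$.

### 2.2. Statistical Properties

Fix $\kappa\ge2$ and $0<\Delta\le1$. We use three conditions.

**(C0)** $X,U,\varepsilon$ are independent. We have $X\sim N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, $\mathbb E\varepsilon=0$, and $\mathbb Ee^{\varepsilon^2/\kappa^2}\le2$.

**(C1)** (Smoothness) $\beta=b+g$, where $\|a^\top b\|_H\le\kappa|a|$ for all $a\in\mathbb R^q$, and $\sup_t|g(t)|\le\Delta$.

**(C2)** (Diversity) For every $f\in H$, some $a\in\mathbb R^q$ satisfies $|a|\le\kappa\|f\|_H$ and $\|a^\top\beta-f\|\le\Delta\|f\|_H$.

Let $\mathcal B_q(\kappa,\Delta)$ be the class of curves satisfying (C1) and (C2). Condition (C1) gives $|\beta(t)|\le2\kappa+1$, so the signal in one subject stays bounded as $q$ grows. It is weaker than a bound on $\sum_j\|\beta_j\|_H^2$. Condition (C2) says that the genes respond to the hidden trait in many different ways. It is the kind of approximation property enjoyed by random features [15], and Section 3 gives examples.

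Constants $c,C,c_0,L_0,q_0$ depend only on $\kappa$ unless stated otherwise. For matrices and multilinear forms, $\|\cdot\|_{\rm op}$ is the supremum over unit vectors. The first result is deterministic.

**Theorem 1.** *Let $L=2^K\ge L_0$ and $\gamma\in\mathcal B_q(\kappa^2,L^{-2}/2)$. Suppose that a symmetric matrix $\tilde M$, and symmetric forms $\hat M_k$ on the resulting space $V$, satisfy*
$$\|\tilde M-M_2\|_{\rm op}\le L^{-4},\qquad \max_{k\le3}\big\|\hat M_k-M_k|_V\big\|_{\rm op}\le L^{-11/2}. \tag{4}$$
*Then Steps 2–4 are well defined and $d^2(\hat\gamma,\gamma)\le CL^{-3}$.*

See Appendix A for the proof. In particular, suppose that two curves in $\mathcal B_q(\kappa,\Delta)$ have their first three moments within $\eta$ in operator norm. The algorithm run on the moments of either one approximates both, so their loss is at most $C(\eta^{6/11}+\Delta^{3/2})$.

**Theorem 2.** *Assume (C0)–(C2). Let $L$ be the largest power of two not exceeding $c_0\min\{(N/q)^{1/8},N^{1/12},\Delta^{-1/2}\}$, and take $\hat\beta=0$ if $L<L_0$. Then*
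$$\mathbb E\,d^2(\hat\beta,\beta)\le C\big\{(q/N)^{3/8}+N^{-1/4}+\Delta^{3/2}\big\}.$$

Appendix B contains the proof. Our main result shows that the first term is optimal for $q\le N\le q^3$. It also covers partial absence of the auxiliary variable.

**Theorem 3.** *Let $q\ge q_0$ and $q\le N\le q^3$. Suppose that $U_n$ is also observed for $n\le N_0$, where $0\le N_0\le N$. Then*
$$c\left(\frac{q}{N_0+\sqrt{qN}}\right)^{3/4}\le\ \inf_{\tilde\beta}\ \sup\ \mathbb E\,d^2(\tilde\beta,\beta)\ \le C\left(\frac{q}{N_0+\sqrt{qN}}\right)^{3/4}.$$
*The supremum is over $\beta\in\mathcal B_q(\kappa,1/q)$ and all distributions satisfying (C0). A polynomial-time estimator attains the upper bound. The lower bound holds even when $\Sigma=I$ and $\varepsilon\sim N(0,1)$ are known.*

This is proved in Appendix C. When the $q$ genes are hidden among many irrelevant ones, as in [1], they can also be selected without the order.

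**Corollary 1.** *Suppose that $p\ge N$ genes satisfy (C0) with known $\Sigma$. Suppose that $q$ of them have nonzero curves, which together satisfy (C1) and (C2), and that each of these has $\|\beta_j\|^2\ge C\sqrt{\log p/N}$. Then a polynomial-time procedure selects exactly these genes with probability at least $1-C/p$ and attains the bound of Theorem 2.*

## 3. Gaussian Process Effects

The smoothness penalty of [1] corresponds to independent integrated random walk priors for the genes. We now show that the continuous version of this prior produces diverse curves.

Let $W$ be a centered Gaussian process with $C^1$ paths whose Cameron–Martin space is $H$, with an equivalent norm. An example is integrated Brownian motion with independent standard normal initial value and slope. Let $\beta_j=q^{-1/2}W_j$, where the $W_j$ are independent copies of $W$.

**Proposition 1.** *The following statements hold with constants depending on the law of $W$.*

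*(a) For some $\kappa$ and all large $q$, $\beta\in\mathcal B_q(\kappa,1/q)$ with probability at least $1-e^{-cq}$.*

*(b) Let $q$ be fixed, $N_0=0$, $\Sigma=I$ and $\varepsilon\sim N(0,1)$. For large $N$, every estimator has Bayes risk at least $c_q(\log N)^{-3(q+1)}$.*

Appendix D gives the proof. For these effects, no polynomial rate is possible with a fixed number of genes. With $q\asymp N^\alpha$ and any $0<\alpha<1$, Theorem 2 gives a polynomial rate, although the expected total signal is the same.

## 4. Discussion

For diverse effect curves and $q\le N\le q^3$, Theorem 3 answers the question raised in [1]. The auxiliary variable is not needed for consistency, and its complete absence halves the exponent of the risk. Recording it improves the rate only when $N_0$ is of larger order than $\sqrt{qN}$.

For $N>q^3$, Theorem 2 remains valid, but we do not claim that it is sharp. Condition (C2) excludes curves built from a few common shapes, such as the linear and trigonometric scenarios simulated in [1]. In the upper bounds, Gaussian covariates are used only to estimate moments, so Theorem 1 applies to any other model that supplies (4). Our constants are large, and we have not studied the algorithm numerically.

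## Appendix A. Proof of Theorem 1

We use the standard interpolation and product inequalities
$$\begin{gathered}\|f\|_\infty\le C(L^{1/2}\|f\|+L^{-3/2}\|f\|_H),\qquad\|f'\|_\infty\le C\|f\|^{1/4}\|f\|_H^{3/4},\\ \|fh\|_H\le C(\|f\|_H\|h\|_\infty+\|f\|_\infty\|h\|_H).\end{gathered} \tag{A1}$$

Let $\mathcal S_m$ be the space of $C^1$ piecewise cubics on $m$ equal cells, which has dimension $2m+2$. Let $\mathcal I_m$ be Hermite interpolation onto it. The residual $f-\mathcal I_mf$ and its derivative vanish at the knots. Hence $\mathcal I_m$ is the $H$-orthogonal projection, and
$$\|f-\mathcal I_mf\|\le m^{-2}\|f\|_H,\qquad\|f-\mathcal I_mf\|_\infty\le m^{-3/2}\|f\|_H. \tag{A2}$$

If $s$ is real with $\|s\|_H\le C$, and $F'$ is Lipschitz, then
$$\|F\circ s\|_H\le C\big(\|F\|_\infty+\|F'\|_\infty+\|F''\|_{L^2(\mathbb R)}\big). \tag{A3}$$
This does not require $s$ to be monotone. With $\Phi(y)=\int_{-\infty}^y|F''|^2$, a classical integration by parts (cf. [16]) bounds the only nontrivial term:
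$$\int|F''(s)|^2s'^4=\big[\Phi(s)s'^3\big]_0^1-3\int\Phi(s)s'^2s''.$$

### A.1. The Space of Named Functions

Write $\gamma=b+g$ as in (C1), and let $\Pi$ be the Euclidean projection onto $V$. By (4),
$$\|v^\top\gamma\|\ge L^{-2}|v|\quad(v\in V),\qquad\|v^\top\gamma\|\le\sqrt3L^{-2}|v|\quad(v\perp V). \tag{A4}$$
From now on, identify $v\in V$ with the function $v^\top\gamma$, and denote its Euclidean norm by $|v|_*$. Then $|v|_*\le L^2\|v\|$, and (4) gives
$$\big|\hat M_2(v,v)-\|v\|^2\big|\le L^{-3/2}\|v\|^2.$$
In particular, $\hat M_2$ is positive definite. Let $P$ be the $L^2$ projection onto these functions. We extend it and all forms complex-linearly.

**Lemma A1.** *We have $\dim V\le CL$ and $\|\gamma-\Pi\gamma\|\le CL^{-3/2}$. For $v\in V$ and $f\in H$,*
$$\|v\|_\infty\le CL^{1/2}\|v\|,\qquad |Pf|_*+L^2\|f-Pf\|+L^{3/2}\|f-Pf\|_\infty\le C\|f\|_H.$$
*Only the first inequality in (4) is needed.*

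**Proof.** Let $m=\lceil2\kappa L\rceil$. If $\dim V>2m+2$, some unit vector $v\in V$ has $\mathcal I_m(v^\top b)=0$. Then $\|v^\top\gamma\|\le\frac34L^{-2}$ by (A2), contradicting (A4).

The curve $\gamma-\Pi\gamma$ is uniformly within $CL^{-3/2}$ of $(I-\Pi)\mathcal I_Lb$, whose coordinates lie in $\mathcal S_L$. By (A4), its integral against each member of an $L^2$-orthonormal basis of $\mathcal S_L$ has length at most $\sqrt3L^{-2}$. Hence
$$\|\gamma-\Pi\gamma\|^2\le3(2L+2)L^{-4}+CL^{-3}.$$

For $\|f\|_H=1$, take $a$ from (C2) and put $v=\Pi a$. Then $|v|_*\le C$, and $\|f-v\|\le CL^{-2}$ by (A4). Therefore $\|f-Pf\|\le CL^{-2}$ and $|Pf-v|_*\le L^2\|f-v\|\le C$.

Finally, for any $v\in V$ and $f\in H$, applying (A1) to $v^\top b-f$ gives
$$\|v-f\|_\infty\le CL^{1/2}\|v-f\|+CL^{-3/2}(|v|_*+\|f\|_H).$$
The choices $f=0$ and $v=Pf$ give the two uniform bounds. ∎

### A.2. Sharpening

Fix $a\in\mathcal A$ and put $\tau=a^\top b$. Then $\|\tau\|_H\le1/16$ and $\|\tau\|_\infty\le1/8$. For $|x|\le1/2$ and $k\le K$, define
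$$s=\operatorname{artanh}(\tau-x),\qquad z_k=\tanh(2^ks),\qquad e_k=u_k-z_k,\qquad S_k=2^{3k/2}\le L^{3/2}.$$
We suppress the index $x$ where possible.

**Lemma A2.** *(a) $\|e_k\|\le CL^{-2}S_k$.*

*(b) If $|\tau'|\ge c$ on $[0,1]$, then $|\hat M_1(u_k)-\int z_k|\le C(L^{-3/2}+L^{-4}S_k^2)$.*

**Proof.** (a) By (4) and Lemma A1, $|\hat M_2(\mathbf 1_V-P1,w)|\le CL^{-7/2}\|w\|$ for $w\in V$. Thus $\|\mathbf 1_V-P1\|\le CL^{-7/2}$. Including the rounding of $x$, we obtain
$$\|e_0\|\le CL^{-2},\qquad\|e_0\|_\infty\le CL^{-3/2}. \tag{A5}$$

Let $\rho=(z_k-\mathrm i)^{-1}$, so that $|\rho|\le1$ and $z_{k+1}=2\operatorname{Re}\rho$. By (A3), $\|z_k\|_H+\|\rho\|_H\le CS_k$. Since $u_k=Pz_k+Pe_k$, Lemma A1 gives
$$|u_k|_*\le CS_k+L^2\|e_k\|,\qquad\|u_k\|_\infty\le C+CL^{1/2}\|e_k\|.$$

Put $B(v,w)=\hat M_3(u_k,v,w)-\mathrm i\hat M_2(v,w)$. By symmetry, $\hat M_3(u_k,v,\bar v)$ is real. Hence $|B(v,\bar v)|\ge(1-L^{-3/2})\|v\|^2$, and (2) has a unique solution $r$. Also, by (4),
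$$\Big|B(v,w)-\hat M_1(w)-\int\{(u_k-\mathrm i)v-1\}w\Big|\le CL^{-11/2}\{1+(1+|u_k|_*)|v|_*\}|w|_*. \tag{A6}$$
Take $v=P\rho$ and $w=\overline{P\rho-r}$, and use the identity
$$(u_k-\mathrm i)P\rho-1=e_k\rho-(u_k-\mathrm i)(\rho-P\rho).$$
This gives
$$(1-L^{-3/2})\|r-P\rho\|\le\|e_k\|+C(1+L^{1/2}\|e_k\|)L^{-2}S_k+CL^{-7/2}S_k(S_k+L^2\|e_k\|).$$
Consequently,
$$\|e_{k+1}\|\le2\|r-\rho\|\le2(1+CS_kL^{-3/2})\|e_k\|+CL^{-2}S_k.$$
Now $\sum_{k\le K}S_kL^{-3/2}\le C$ and $\sum_{j\le k}2^{k-j}S_j\le CS_k$. Iterating from (A5) proves (a).

(b) We use a duality argument of Aubin–Nitsche type [17]. By part (a),
$$\|u_k\|_\infty\le C,\qquad|u_k|_*+|r|_*\le CS_k,\qquad\|r-\rho\|\le CL^{-2}S_k.$$
The residual $R=(u_k-\mathrm i)r-1=(u_k-\mathrm i)(r-\rho)+e_k\rho$ therefore has $\|R\|\le CL^{-2}S_k$.

For real $\chi\in H$, split $\chi\rho$ into $P(\chi\rho)$ and a remainder. Apply (2) and (A6) to the first part, and Lemma A1 to the second. Then
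$$\Big|\int\chi\rho R\Big|\le C(L^{-11/2}S_k^2+L^{-4}S_k)\|\chi\rho\|_H\le CL^{-4}S_k\|\chi\rho\|_H.$$
We also have $r-\rho=\rho R-\rho^2e_k-\rho e_k(r-\rho)$ and $-2\operatorname{Re}\rho^2=\phi'(z_k)$. Together with (A1), these give
$$\Big|\int\chi e_{k+1}-\int\chi\phi'(z_k)e_k\Big|\le CL^{-4}S_k(\|\chi\|_H+S_k\|\chi\|_\infty). \tag{A7}$$

Now fix $k$, and for $j\le k$ define
$$\chi_j=2^{k-j}\,\frac{\cosh^2(2^js)}{\cosh^2(2^ks)}.$$
Then $\chi_k=1$ and $\chi_j=\chi_{j+1}\phi'(z_j)$. For $0\le\theta\le1/2$, the function $\cosh^2(\theta y)/\cosh^2y$ and its first two derivatives are bounded by $Ce^{-|y|}$. Thus $\|\chi_j\|_\infty\le2^{k-j}$, and $\|\chi_j\|_H\le C2^{k-j}S_k$ by (A3). Since $|s'|\ge c$, we also have $\int\chi_0\le C$.

Apply (A7) at level $j$ with $\chi=\chi_{j+1}$, and sum over $j<k$:
$$\Big|\int e_k\Big|\le C\|e_0\|_\infty+CL^{-4}S_k\sum_{j<k}2^{k-j}S_j\le C(L^{-3/2}+L^{-4}S_k^2).$$
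Finally, $|\hat M_1(u_k)-\int u_k|\le CL^{-11/2}S_k\le CL^{-4}$. ∎

**Lemma A3.** *For every $a\in\mathcal A$ and every feasible $F$,*
$$\sum_j\|J_a(v_j^\top F)-v_j^\top F\circ\tau\|^2\le CL^{-3}.$$

**Proof.** Let $f=v^\top F$ for a unit vector $v\in V$. Put $\sigma_k(y)=2\mathbb P(\xi_k\le y)-1$, so that $z_k=\sigma_k(\tau-x)$. Integration by parts and telescoping give
$$\frac12\sum_{k=k_0}^K\int_{\mathbb R}(D_kf')(x)\sigma_k(y-x)\,dx=\sum_{k=k_0}^KQ_kD_kf(y)=Q_KQ_{K+1}f(y).$$
The variables $\xi_k$ are symmetric, $|\xi_k|\le2^{-k}|\xi|$, and $\|f''\|_{L^2}\le A$. This has three consequences:

- $\|Q_KQ_{K+1}f-f\|_\infty\le CL^{-3/2}$, because $f'$ is Hölder of order $1/2$.
- The region $|x|>1/2$ contributes at most $Ce^{-cL^{1/3}}$ to the sum.
- $\|D_kf'\|_{L^2}\le C\omega_k$, where $\omega_{k_0}=1$ and $\omega_k=2^{-k}$ for $k>k_0$.

By the Cauchy–Schwarz inequality, for every $t$,
$$|J_af(t)-f(\tau(t))|\le CL^{-3/2}+C\sum_k\omega_k\Big(\int_{-1/2}^{1/2}e_{k,x}(t)^2dx\Big)^{1/2}.$$
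The difference on the left is linear in $v$, and the right side does not depend on $v$. The right side therefore bounds the Euclidean norm of the vector of these differences over the basis $(v_j)$. Take $L^2$ norms in $t$ and use Lemma A2(a). The result follows because $\sum_k\omega_kL^{-2}S_k\le CL^{-3/2}$. ∎

### A.3. Fitting

On $V_0$ we have $M_2\succeq c_1^2I/2$, so $\dim V_0\le2\operatorname{tr}(M_2)/c_1^2\le C/c_1^2$.

We first exhibit a good candidate. Take $a_0$ from (C2) for $f(t)=t$, so that $|a_0|\le\kappa^2$. Project $a_0/(16\kappa^4)$ onto $V_0$ and round it to $\mathcal A$. The resulting $\tau$ satisfies
$$\|\tau-t/(16\kappa^4)\|\le C(c_1+L^{-2}),$$
with $C$ independent of $c_1$. By (A1), we can fix $c_1$ so that $\tau'\ge1/(32\kappa^4)$ for large $L$.

Extend $\Pi b\circ\tau^{-1}$ affinely outside the range of $\tau$. Multiply it by a fixed smooth cutoff that equals one on $[-\frac18,\frac18]$ and is supported in $(-\frac14,\frac14)$. Then take the Hermite interpolant on the $L$ cells. These operations act coordinatewise and are linear and bounded in the second-order Sobolev norm. Hence the resulting $F$ is feasible for a suitable $A$, which we also take above the bound on $\dim V_0$. By (A2), $\|F\circ\tau-\Pi\gamma\|\le CL^{-3/2}$.

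Criterion (3) is within a factor of two of $\sum_j\|v_j-J_a(v_j^\top F)\|^2$. By Lemma A3, its minimum is at most $CL^{-3}$. Now let $\tau=\hat a^\top b$ denote the selected candidate. Lemmas A3 and A1 give
$$\|\hat F\circ\tau-\gamma\|\le CL^{-3/2}. \tag{A8}$$

This fit forces $\tau$ to be monotone. The function $h(t)=a_0^\top\hat F(\tau(t))-t$ has $\|h\|\le CL^{-3/2}$ by (A8), and $\|h\|_H\le C$ by (A3). By (A1), $\|h'\|_\infty\le CL^{-3/8}\le1/2$. Since $|\hat F'|\le A$, we get $|\tau'|\ge c$, and Lemma A2(b) applies. After reversing $t$ if necessary, $\tau$ is increasing.

### A.4. Calibration

Let $G$ be the distribution function of $\tau(U)$. On the range of $\tau$ we have $G=\tau^{-1}$, $c\le G'\le C$ and $\int G''^2\le C$. Put $\bar G=Q_{k_1}G$, so that $\bar G(x)=(1-\int z_{k_1})/2$. Since $S_{k_1}^2\le L^{5/2}$, Lemma A2(b) gives
$$|\hat G(x)-\bar G(x)|\le CL^{-3/2}\qquad(|x|\le1/2).$$

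For $1\le j<m$, let $x_j=\tau(j/m)$ and $T_j=\tau([\frac{j-1}m,\frac{j+1}m])$. For some constant $c_2>0$, $T_j$ contains all points within $2c_2/m$ of $x_j$. Also, $\mathbb P(|\xi_{k_1}|>c_2/m)\le2e^{-cL^{1/12}}$. Taylor's formula and the symmetry of $\xi_{k_1}$ give
$$|\bar G(x_j)-j/m|\le C\delta_j,\qquad\delta_j=L^{-5/4}\|G''\|_{L^2(T_j)}+L^{-3/2}.$$
Comparing $\hat x_j$ with the grid point nearest $x_j$, we obtain $|\bar G(\hat x_j)-\bar G(x_j)|\le C\delta_j$.

The function $\bar G$ is nondecreasing and has slope at least $c$ within $c_2/m$ of $x_j$. Since $m\delta_j\le CL^{-1/2}$, it follows that $|\hat x_j-x_j|\le C\delta_j$. Linear interpolation of the exact values $x_j$, including the two extrapolated cells, has $L^2$ error at most $Cm^{-2}$. Therefore
$$\|\hat\tau-\tau\|^2\le Cm^{-4}+\frac Cm\sum_j\delta_j^2\le CL^{-3}.$$
Together with (A8) and $|\hat F'|\le A$, this proves Theorem 1. ∎

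## Appendix B. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** If $L<L_0$, the bound holds because $\beta$ is bounded. Otherwise, $\gamma\in\mathcal B_q(\kappa^2,\kappa\Delta)$, and $\kappa\Delta\le L^{-2}/2$ for small $c_0$. We verify (4), with constants $C$ that do not depend on $c_0$.

For a unit vector $v$, both $y$ and $Z=v^\top X$ are sub-Gaussian with bounded parameters. Put $\nu=\mathbb EZ^2$. Gaussian integration by parts, conditionally on $(U,\varepsilon)$, gives
$$\mathbb EyZ=M_1(v),\qquad\mathbb Ey^2(Z^2-\nu)=2M_2(v,v),\qquad\mathbb Ey^3(Z^3-3\nu Z)=6M_3(v,v,v).$$

*First half.* Let $T=\sqrt{N/(q+L)}$. The truncation bias is at most $C\,\mathbb E[y^4(1+Z^2)]/T\le C/T$. For $j\ge2$,
$$\mathbb E(wZ^2)^j\le T^{j-2}\,\mathbb Ey^4Z^{2j}\le j!\,C^jT^{j-2}.$$
The same bound holds for $w$ and for $Z^2$. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^q$ points. With probability at least $1-Ce^{-L}$,
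$$\|\tilde M-M_2\|_{\rm op}\le C\Big(\frac1T+\sqrt{\frac{q+L}N}+\frac{T(q+L)}N\Big)\le Cc_0^4L^{-4}.$$
For small $c_0$, this is the first inequality in (4), and Lemma A1 gives $\dim V\le CL$.

*Second half.* Condition on the first half. For independent centered copies $Y_n$ of $Y$ and $r\ge2$, Rosenthal's inequality in the form of [18] states
$$\Big\|\sum_{n\le N}Y_n\Big\|_{L^r}\le C\big(\sqrt{rN}\,\|Y\|_{L^2}+rN^{1/r}\|Y\|_{L^r}\big).$$
Each variable $y^iZ^j$ in Step 1 has $L^r$ norm at most $Cr^3$. Take $r=L$. Since $5\le L\le N^{1/12}$, we have $L^4N^{1/L-1}\le\sqrt{L/N}$. Each centered sample average therefore has $L^r$ norm at most $C\sqrt{L/N}$.

The norm of a symmetric form of order at most three on $V$ is bounded by a constant times its largest absolute diagonal value on a net of at most $C^L$ unit vectors. Markov's inequality and a union bound give, with probability at least $1-Ce^{-L}$,
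$$\max_{k\le3}\|\hat M_k-M_k|_V\|_{\rm op}\le C\sqrt{L/N}\le Cc_0^6L^{-11/2}.$$

Thus (4) holds with this probability for small $c_0$. Since $|\hat\gamma|\le A$ always, Theorem 1 gives $\mathbb Ed^2(\hat\gamma,\gamma)\le CL^{-3}$. In the appropriate orientation,
$$\hat\beta-\beta=\hat\Sigma^{-1}(\hat\gamma-\gamma)+\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\beta.$$
Raising the eigenvalues at most doubles the operator error of the sample covariance. Hence $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm op}^2\le Cq/N$ by [19, Section 4.7]. This proves the theorem. ∎

**Proof of Corollary 1.** Use $Z=(\Sigma^{-1}X)_j$ and $T=\sqrt{N/\log p}$ in the first-half calculation. The statistics $\frac12(\overline{wZ^2}-\overline w\,\overline{Z^2})$ estimate all the $\|\beta_j\|^2$ to within $C'\sqrt{\log p/N}$, with probability at least $1-C'/p$. Threshold them at twice this level. If the constant in the signal condition exceeds $3C'$, this selects the correct set.

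On that event, the estimator computed from the selected genes coincides with the one in Theorem 2. Its loss is always bounded, so the complementary event contributes at most $C/N$. ∎

## Appendix C. Proof of Theorem 3

**Upper bound.** If $N_0\le\sqrt{qN}$, use Theorem 2. Its first term dominates when $\Delta=1/q$ and $N\le q^3$.

Otherwise, let $(f_j)$ be an $L^2$-orthonormal basis of $\mathcal S_m$, where $m=\lceil(N_0/q)^{1/4}\rceil$. Estimate $\gamma$ by $\sum_j\overline{yXf_j(U)}\,f_j$, averaging over the first $N_0$ subjects. The integrated variance is at most $Cqm/N_0$. By (A2), the squared bias is at most $C(m^{-3}+q^{-2})$. Multiplying by $\hat\Sigma^{-1}$ gives risk at most $C(q/N_0)^{3/4}$.

**Lower bound.** Let $\Sigma=I$ and $\varepsilon\sim N(0,1)$. In this appendix,
$$L=\big\lceil C_1\{(N_0+\sqrt{qN})/q\}^{1/4}\big\rceil$$
for a large constant $C_1$. For large $q$, we have $L\le q/4$.

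*A family of curves.* Put $m=\lfloor q/4\rfloor-1$, and let the coordinates of $\beta_0$ form an $H$-orthonormal basis of $\mathcal S_m$. Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=\int t\psi=0$ and $\|\psi''\|=1$. For $l\le L$, put
$$\psi_l(t)=L^{-3/2}\psi(Lt-l+1).$$
These functions are $H$-orthonormal and are supported on the cells $T_l=[\frac{l-1}L,\frac lL]$.

Let $\Theta$ be a uniformly random $\lfloor q/2\rfloor\times L$ matrix with orthonormal columns $\theta_l$. Define
$$\beta_\Theta=\Big(\beta_0,\ \sum_l\theta_l\psi_l\Big),$$
padded with zeros. This curve satisfies (C1) with $\kappa=2$ and $g=0$. By (A2), its first block gives (C2) with $\Delta=m^{-2}\le1/q$.

*Information in one subject.* For a subject with observed $U$, the Kullback–Leibler divergence from the model $(\beta_0,0)$ is $\frac12\sum_l\|\psi_l\|^2\le L^{-3}$.

We show that, for a subject with unobserved $U$, the divergence from a suitable law not depending on $\Theta$ is at most $CL^{-7}$. Let $X',X''$ be the two blocks of $X$. Put $h=X'^\top\beta_0$ and $\zeta_l=X''^\top\theta_l$. For each fixed $\Theta$, the $\zeta_l$ are independent standard normal variables, independent of $h$. With $\varphi$ the standard normal density, the conditional density of $y$ is $\sum_lp_l$, where
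$$p_l(y)=\int_{T_l}\varphi\big(y-h(t)-\zeta_l\psi_l(t)\big)\,dt.$$
Use the reference density $\bar p=\sum_l\mathbb E_\zeta p_l$, which depends only on $X'$. Bound the divergence by the $\chi^2$ divergence. Independence of the $\zeta_l$ and the Gaussian Poincaré inequality then give
$$\mathrm{KL}\le\sum_l\mathbb E\int\frac{\operatorname{Var}_\zeta p_l}{\bar p}\,dy\le\sum_l\mathbb E\int\frac{(\partial p_l/\partial\zeta_l)^2}{\bar p}\,dy. \tag{A9}$$

Fix $l$, and put $t_l=(l-1)/L$, $\tilde y=y-h(t_l)$ and $\Lambda=\|h'\|$. Since $\operatorname{Var}h'(t)\le2$, Jensen's inequality gives $\mathbb Ee^{\Lambda^2/8}\le\sqrt2$. On $T_l$, define
$$Y(t)=h(t)-h(t_l)+\zeta_l\psi_l(t),\qquad Y_0(t)=Y(t)-h'(t_l)(t-t_l).$$
The standard deviation of a linear functional of $h$ is at most its dual norm on $H$. Hence $Y(t)$ and $Y_0(t)$ are centered Gaussian variables with standard deviations at most $CL^{-1}$ and $CL^{-3/2}$, respectively. Also,
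$$Y_*:=\sup_{T_l}|Y|\le L^{-1/2}(\Lambda+|\zeta_l|).$$

Expand $\varphi'(\tilde y-Y)$ to first order in $Y$, with a second-order remainder. Since $\psi_l$ is orthogonal to affine functions,
$$|\partial p_l/\partial\zeta_l|\le CL^{-3/2}e^{-0.4\tilde y^2+4Y_*^2}\int_{T_l}(|Y_0|+Y^2)\,dt.$$
On the other hand, $|h(t)-h(t_l)|\le1$ whenever $|t-t_l|\le(1+\Lambda^2)^{-1}$. Therefore
$$\bar p(y)\ge c\int_0^1e^{-(y-h(t))^2/2}dt\ge c(1+\Lambda^2)^{-1}e^{-0.6\tilde y^2}.$$
For large $L$, the Cauchy–Schwarz and Minkowski inequalities bound the $l$th term of (A9) by
$$CL^{-3}\,\mathbb E\Big[(1+\Lambda^2)e^{8Y_*^2}\Big(\int_{T_l}(|Y_0|+Y^2)\Big)^2\Big]\le CL^{-8}.$$
Summing over $l$ proves the claim. The mutual information between $\Theta$ and the data consequently satisfies
$$\mathrm I\le C(N_0L^{-3}+NL^{-7})\le CC_1^{-4}qL. \tag{A10}$$

*Separation.* We have $\|\beta_\Theta-\beta_{\Theta'}\|^2=\|\psi\|^2L^{-4}\|\Theta-\Theta'\|_F^2$. If two such curves are both within $\epsilon=\|\psi\|L^{-3/2}/2$ of one fixed curve, then $\operatorname{tr}(\Theta^\top\Theta')\ge L/2$.

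For fixed $\Theta'$, this trace is a centered $\sqrt L$-Lipschitz function of $\Theta$. A centered 1-Lipschitz function on $SO(n)$ exceeds $t$ with probability at most $2e^{-cnt^2}$ [19, Section 5.2]. Allowing for reversal, every $d$-ball of radius $\epsilon$ thus has prior probability at most $4e^{-cqL}$.

By Fano's inequality and (A10), every estimator satisfies
$$\mathbb P\{d(\tilde\beta,\beta_\Theta)\le\epsilon\}\le\frac{\mathrm I+\log2}{cqL-\log4}\le\frac12$$
when $C_1$ is large. Its maximal risk is at least $\epsilon^2/2\ge cL^{-3}$, as required. ∎

## Appendix D. Proof of Proposition 1

By assumption, the variance of a continuous linear functional of $W$ is comparable to its squared dual norm on $H$.

**(a)** Let $m=\lfloor q/100\rfloor$, $b=\mathcal I_m\beta$ and $g=\beta-b$. In an $H$-orthonormal basis of $\mathcal S_m$, the coefficients of $b$ form a $q\times(2m+2)$ matrix. Its rows are independent Gaussian vectors with covariance between $cI/q$ and $CI/q$. With probability at least $1-2e^{-cq}$, all its singular values lie in $[c,C]$ [19, Section 4.6]. On this event, $\|a^\top b\|_H\le C|a|$ for all $a$. Moreover, every $\mathcal I_mf$ equals $a^\top b$ for some $a$ with $|a|\le C\|f\|_H$.

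Since $|(f-\mathcal I_mf)'(t)|\le m^{-1/2}\|f\|_H$, we have $\operatorname{Var}g_j'(t)\le C/(qm)$. For each cell $T$, Jensen's inequality gives
$$\mathbb E\exp\Big(cqm^2\int_Tg_j'^2\Big)\le2.$$
By independence over $j$ and a union bound, $\int_T|g'|^2\le Cm^{-2}$ on all cells with probability at least $1-me^{-q}$. Because $g$ vanishes at the knots, this gives $\sup|g|\le Cm^{-3/2}$.

With (A2), Conditions (C1) and (C2) now hold with $\Delta=Cq^{-3/2}$. This is at most $1/q$ for large $q$.

**(b)** Constants may now depend on $q$. Choose $R\ge1$ with $\mathbb P(\sup|\beta|\le R)\ge3/4$, and consider two curves obeying this bound. The Hermite expansion of $\varphi(y-\mu)$ bounds the $L^1$ distance between their conditional densities at $X=x$ by
$$\sum_{k\ge1}\frac1{\sqrt{k!}}\Big|\int(x^\top\beta)^k-\int(x^\top\beta^\dagger)^k\Big|.$$
Except with probability $N^{-2}$, we have $\sum_j|X_j|\le C\sqrt{\log N}$. For such $x$, the terms with $k>D=\lceil C'\log N\rceil$ sum to at most $N^{-2}$, if $C'$ is large. The remaining terms also sum to at most $N^{-2}$ if all mixed moments of order at most $D$ agree to within $N^{-C''}$, for a large $C''$. Here we used $\sum_ka^k/\sqrt{k!}\le\sqrt2e^{a^2}$.

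There are at most $(D+1)^q$ such moments, each lying in $[-R^D,R^D]$. The curves can therefore be partitioned into at most $\exp\{C(\log N)^{q+1}\}$ classes, within each of which the laws of the whole sample are at total variation distance at most $1/4$.

Next, take $m$ disjoint bumps as in Appendix C, normalized in $L^2$. Their $H$ norms are of order $m^2$, so the integrals of $\beta_1$ against them form a Gaussian vector with covariance at least $cm^{-4}I$. Multiplying its maximal density by the volume of a ball shows that every $d$-ball of radius $\epsilon$ has prior probability at most $2(C\epsilon m^{3/2})^m$.

Replace the data law in each class by that of one representative. For every estimator, this gives
$$\mathbb P\{d(\tilde\beta,\beta)\le\epsilon\}\le\tfrac14+\tfrac14+2e^{C(\log N)^{q+1}}(C\epsilon m^{3/2})^m.$$
Take $m$ to be a large multiple of $(\log N)^{q+1}$, and take $\epsilon=cm^{-3/2}$. The right side is then at most $3/4$, so the Bayes risk is at least $\epsilon^2/4$. ∎
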